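# Curvature Multiplies the Tail Term: Minimax Rates for Riemannian Stochastic Optimization Under Heavy-Tailed Noises

Claude

*Autonomous unpublished manuscript*

## Abstract

Does curvature make stochastic optimization harder, and does the answer depend on the tails of the noise? We settle this for geodesically convex losses on Hadamard manifolds of fixed dimension. Let the feasible ball have radius $r$, let the curvature be at least $-\kappa$, put $\zeta=1+r\sqrt\kappa$, and suppose the stochastic subgradients have $p$-th moment at most $\sigma^p$. For every $p\in(1,\infty]$, the minimax error after $T$ queries is at most
$$\sigma r\left(T^{-1/2}+(\zeta/T)^{1-1/p}\right)$$
up to logarithmic factors. A matching lower bound holds on hyperbolic space and on positive definite matrices. Thus the standard rate $\sigma r\sqrt{\zeta/T}$ is optimal under a second moment, but not under any higher moment. For $p>2$ the error is in fact at most $(1+o(1))\sigma r/\sqrt T$, with no curvature or dimension in the leading term. We also determine the cost of curvature for weakly convex losses.

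## 1 Introduction

We study the problem
$$\min_x\ f(x)=\mathbb E_\xi[F(x,\xi)]\quad\text{subject to } x\in\mathcal X=B(x_0,r)\subset M, \tag{1}$$
where $M$ is a Hadamard manifold and each loss $F(\cdot,\xi)$ is geodesically convex and possibly nonsmooth. Weakly convex losses are treated afterwards. Examples include means and medians of covariance matrices, Tyler's estimator of scatter, and location problems in hyperbolic space.

The standard method is Riemannian stochastic subgradient descent (SsGD) (Bonnabel, 2013). Zhang & Sra (2016) bounded its error by $O(\sigma r\sqrt{\zeta/T})$ under a second moment. The factor $\zeta$ can be large. On positive definite matrices it grows like the logarithm of the condition number.

Heavy tails raise a second difficulty, and it is natural to ask how the two interact. Anonymous (n.d.) analyzed Riemannian SsGD on the Stiefel manifold under sub-Weibull noise and under a bounded $p$-th central moment. The rates there agree with Euclidean rates up to constants, which suggests that geometry carries no penalty under heavy tails. The geometry, however, is contained in those constants, and that work notes the absence of lower bounds on manifolds.

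We show that in nonpositive curvature there is a penalty, and that the tail index determines its size.

### 1.1 Main contributions

Write $q=p/(p-1)$, and let $\varepsilon$ be the target accuracy.

- **The minimax rate for all tails.** In fixed dimension, $\tilde O\big((\sigma r/\varepsilon)^2+\zeta(\sigma r/\varepsilon)^q\big)$ queries suffice on every Hadamard manifold. This many are necessary for randomized algorithms on hyperbolic space and on positive definite matrices (Theorems 4.1–4.3). For $p\le2$, curvature multiplies the entire complexity. For bounded or sub-Weibull subgradients, it multiplies only a term of order $1/\varepsilon$.
- **A jump at the second moment.** For every $p>2$ and every Hadamard manifold, the minimax error is at most $(1+o(1))\sigma r/\sqrt T$ (Theorem 4.4). At $p=2$ it can be larger by a factor of order $\sqrt{\zeta/\log\zeta}$, for all large $T$.
- **Weak convexity.** With initial gap $\Delta_0$, curvature adds $\tilde\Theta(\sqrt\kappa\,\Delta_0\sigma^q/\varepsilon^{q+1})$ queries to the cost of finding an $\varepsilon$-stationary point in fixed dimension (Theorem 4.5).

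These are results on oracle complexity, with one subgradient per sample. The algorithms for $p>2$ keep weights on a net and are not computationally efficient.

## 2 Related work

### 2.1 Curvature in geodesically convex optimization

Hamilton & Moitra (2021) used volume growth to prove a lower bound of $\tilde\Omega(\zeta)$ queries for a noisy oracle. Criscitiello & Boumal (2022; 2023) obtained such bounds for deterministic algorithms with exact oracles. They also proved a lower bound of order $\zeta/\varepsilon^2$ for the subgradient method itself. Rusciano (2018) gave a cutting-plane method for exact oracles.

Curvature-free rates are known when more is assumed. Proximal and implicit methods (Bačák, 2014; Roux et al., 2025) solve a subproblem involving the whole sampled loss. Criscitiello & Kim (2025) assume horospherical convexity, which is stronger than geodesic convexity. We are not aware of an earlier curvature-free leading term for general convex losses and a stochastic first-order oracle.

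### 2.2 Stochastic optimization under heavy-tailed noises

The Euclidean rate $T^{-1/q}$ for $p\le2$ goes back to Nemirovski & Yudin (1983). High-probability versions based on clipping appear in Liu & Zhou (2023) and Zhang et al. (2026). For weakly convex objectives, see Zhu et al. (2025), and Tyurin et al. (2026) for an improved noise exponent. Theorem 4.2 is a routine Riemannian version of these results, included to match the lower bound.

### 2.3 Sources of the techniques

Carmon et al. (2024) analyzed empirical risk minimization in $\mathbb R^n$ by splitting a convex loss into a linear part and a nonnegative remainder of small mean. We start from the same splitting, although our algorithms observe neither part.

We also use the Prod update (Cesa-Bianchi et al., 2007), second-order regret bounds with hints (Steinhardt & Liang, 2014; Chen et al., 2021), and recursive regularization (Ekeland, 1974; Allen-Zhu, 2018). The weakly convex reduction is an inexact proximal point method, as in Davis & Grimmer (2019). The lower bound combines the packing idea of Hamilton & Moitra, the bump perturbations of Criscitiello & Boumal, and the rare samples of Nemirovski & Yudin.

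### 2.4 Notations

We write $d$ for the distance, $B(x,r)$ for a closed ball, $\mathrm{Exp}_x$ for the exponential map and $\mathrm{Log}_x$ for its inverse. "Convex" always means geodesically convex. The unit mass at $a$ is $\mathbf 1_a$. We set $q=1$ when $p=\infty$. The symbol $\mathbb E_t$ is expectation given the past before step $t$. Constants $c_n,C_n>0$ depend only on $n$, and a tilde hides polylogarithmic factors.

## 3 Preliminaries

**Assumption 3.1.** *$M$ is complete, simply connected and $n$-dimensional, with sectional curvature in $[-\kappa,0]$.*

**Assumption 3.2.** *$F$ and $g$ are jointly measurable, $F(x,\cdot)$ is integrable, and for all $\xi$ and all $x,y\in\mathcal X$,*
$$F(y,\xi)\ge F(x,\xi)+\langle g(x,\xi),\mathrm{Log}_xy\rangle .$$

**Assumption 3.3.** *For some $p\in(1,\infty]$, the $L^p$ norm of $\|g(x,\xi)\|$ is at most $\sigma$ at every $x\in\mathcal X$.*

**Assumption 3.4** (lower bounds only). *$M$ contains a totally geodesic hyperbolic plane of curvature $-\kappa$ through $x_0$.*

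**Remark 3.1.** Assumption 3.3 follows from a bound on the mean subgradient together with a bounded $p$-th central moment. Assumption 3.4 holds for hyperbolic space. It also holds, with $\kappa=1/2$, for positive definite matrices of size at least two under the affine-invariant metric.

A query at $x\in\mathcal X$ returns $g(x,\xi)$ for a fresh sample $\xi$. Put $f^*=\min_{\mathcal X}f$. The minimax error is
$$\mathcal R_T=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E f(\hat x)-f^*,$$
over randomized algorithms that make $T$ queries and instances that satisfy Assumptions 3.2 and 3.3.

We use four standard consequences of Assumption 3.1.

- **(G1)** The map $\mathrm{Log}_x$ and the projection $\Pi_{\mathcal C}$ onto a closed convex set are 1-Lipschitz. Distance functions are convex, and $I\preceq\mathrm{Hess}\,\frac12d(\cdot,y)^2\preceq(1+\sqrt\kappa\,d(\cdot,y))I$.
- **(G2)** A finitely supported measure $\mu$ has a barycenter $z=\mathrm{bar}(\mu)$, characterized by $\int\mathrm{Log}_zy\,d\mu=0$. It lies in every closed convex set containing the support. If $\mu$ is a probability measure, Jensen's inequality holds, and $d(x,z)\le\|\int\mathrm{Log}_xy\,d\mu\|$ for all $x$.
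- **(G3)** (Zhang & Sra, 2016) For $w\in T_xM$,
$$d(\mathrm{Exp}_x(-w),y)^2\le d(x,y)^2+2\langle w,\mathrm{Log}_xy\rangle+(1+\sqrt\kappa\,d(x,y))\|w\|^2.$$
- **(G4)** (Volume comparison) For $s\le1$, an $sD$-separated set of diameter at most $D$ has at most $(4/s)^ne^{2n\sqrt\kappa D}$ points.

We usually omit $\xi$ and write
$$\ell_x(y)=\langle g(x),\mathrm{Log}_xy\rangle,\qquad b_x(y)=F(y)-F(x)-\ell_x(y)\ge0,\qquad \bar b_x(y)=\mathbb E\,b_x(y). \tag{2}$$
If $\gamma:[0,1]\to\mathcal X$ is the geodesic from $x$ to $y$, then
$$F(y)-F(x)=\int_0^1\langle g(\gamma_u),\dot\gamma_u\rangle\,du,\qquad\text{so}\qquad \|F(y)-F(x)\|_{L^p}\le\sigma d(x,y). \tag{3}$$

In the algorithms and proofs we rescale to $r=\sigma=1$ unless stated otherwise. Then $\mathcal X$ has diameter 2 and $\sqrt\kappa\le\zeta$. For a parameter $s\in(0,1]$, the truncated subgradient is
$$\hat g=g\cdot1\{\|g\|\le\tau\},\qquad\tau=s^{1-q}.$$
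At the $t$-th query point $x_t$ we write $\hat\ell_t(y)=\langle\hat g_t,\mathrm{Log}_{x_t}y\rangle$.

## 4 Main results

Section 4.1 gives the lower bound and matches it for $p\le2$. Section 4.2 treats $p>2$, which needs a new algorithm. Section 4.3 treats weakly convex losses.

### 4.1 The cost of curvature under heavy-tailed noises

**Theorem 4.1.** *Suppose Assumptions 3.1 and 3.4 hold and $r\sqrt\kappa\ge6$. For every $p\in(1,\infty]$ and $T\ge1$,*
$$\mathcal R_T\ge c_n\sigma r\min\left\{1,\ \frac1{\sqrt T}+\Big(\frac{\zeta}{T\log\zeta}\Big)^{1/q}\right\}.$$
*This remains true if queries are allowed anywhere in $M$ and also return the sampled loss value.*

The minimizer is hidden among $e^{\Omega(\zeta)}$ well-separated points. Nearly all samples are zero, and each nonzero sample reveals only $O(\log\zeta)$ bits. For $p\le2$, truncated SsGD attains this bound.

**Algorithm 1** Truncated Riemannian SsGD

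1. Input: a closed convex set $\mathcal C\subseteq\mathcal X$ of diameter at most $D$, a point $x_1\in\mathcal C$, and $s,T$.
2. Set $v=\max\{1,s^{2-q}\}$, $\zeta_D=1+\sqrt\kappa D$ and $\eta=sD/(v\zeta_D)$.
3. For $t=1,\dots,T$, set $x_{t+1}=\Pi_{\mathcal C}(\mathrm{Exp}_{x_t}(-\eta\hat g_t))$.
4. Return the barycenter of $x_1,\dots,x_T$.

**Theorem 4.2.** *Suppose Assumptions 3.1–3.3 hold with $p\le2$, and let $\varepsilon\le\sigma r$. Algorithm 1 finds $\hat x$ with $f(\hat x)\le f^*+\varepsilon$, with probability at least $1-\delta$, using $\lceil(2\zeta+\log(1/\delta))(10\sigma r/\varepsilon)^q\rceil$ queries.*

### 4.2 Removing curvature from the leading term under lighter tails

The following is our main upper bound.

**Theorem 4.3.** *Suppose Assumptions 3.1–3.3 hold with $p\in[2,\infty]$, and let $\varepsilon\le\sigma r$. There is an algorithm that finds $\hat x$ with $f(\hat x)\le f^*+\varepsilon$, with probability at least $1-\delta$, using*
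$$\tilde O\left(n^2\Big(\frac{\sigma r}\varepsilon\Big)^2+n^3\zeta\Big(\frac{\sigma r}\varepsilon\Big)^q\right)$$
*queries. The hidden factor is polylogarithmic in $n$, $\sigma r/\varepsilon$ and $1/\delta$, and does not depend on $\zeta$ or $p$.*

The algorithm keeps a list $A=(a_j)$ of nearly optimal points, called *anchors*. Let $\mathcal B_A$ be the set of vectors $\beta\in\{-1,0,1\}^{|A|}$ with $\sum_j\beta_j=1$, and define
$$\mathrm{res}_A(y)=\min_{\beta\in\mathcal B_A}\mathbb E\Big|F(y)-\sum_j\beta_jF(a_j)\Big|.$$
This measures how well the anchors predict the noise at $y$. By (3) it is 1-Lipschitz in $y$, and it cannot increase when $A$ grows. The algorithm never computes it.

Algorithm 2 competes with every point of small residual. It learns $\beta$ at the slow rate $T^{-1/2}$, but there are few choices of $\beta$. There are exponentially many choices of location, but once $\beta$ is given little noise remains, so the location is learned at a fast rate.

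**Algorithm 2** Anchored weights

1. Input: a closed convex set $\mathcal C\subseteq\mathcal X$ of diameter at most $D\le2$, a list $A$ of at most $m$ anchors, parameters $0<s\le\Delta\le1$, and $T$.
2. Let $S$ be a maximal $sD$-separated subset of $\mathcal C$. Set $\omega=sD/(4\Delta)$, $\eta=\omega/(4mD\tau)$ and $\eta'=s/(4D)$. Set $U(\beta)=W_\beta(u)=1$ for $\beta\in\mathcal B_A$ and $u\in S$.
3. For $t=1,\dots,T$:
   - Normalize $U$ and $W_\beta$ to probability measures $\nu_t$ and $\mu_{t,\beta}$. Put $\mu_t=\sum_\beta\nu_t(\beta)\mu_{t,\beta}$.
   - Query $x_t=\mathrm{bar}\big(\mu_t+\frac\omega m\sum_j\mathbf 1_{a_j}\big)$.
   - Let $h_{t,\beta}$ be the point of $[-2D\tau,2D\tau]$ nearest to $\sum_j\beta_j\hat\ell_t(a_j)$.
   - Multiply $W_\beta(u)$ by $1-\eta(\hat\ell_t(u)-h_{t,\beta})$. Multiply $U(\beta)$ by $1-\eta'\int\hat\ell_t\,d\mu_{t,\beta}$.
4. Return the barycenter of $x_1,\dots,x_T$.

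Algorithm 3 finds the anchors. Each of its passes either reaches a much better point or produces a nearly optimal point of large residual. Convexity of the losses allows the second outcome only $\tilde O(n)$ times, whatever the curvature.

**Algorithm 3** Halving the gap

1. Input: $\Delta\le1$ and $x\in\mathcal X$ with $f(x)\le f^*+\Delta$.
2. Let $m_0$ be the least positive integer with $2^{m_0}>(m_0+1)(1+4m_0/\Delta)^n$. Set $K=\lceil\log_2(16/\Delta)\rceil$, $m=m_0K+1$, $\lambda=\Delta/(16K)$, $s=\lambda/96$ and $A=(x)$.
3. Make $m_0$ passes. In each, set $z_0=x$, and for $k=0,\dots,K-1$:
   - Put $\psi_k=\lambda\sum_{i=1}^kd(\cdot,z_i)$ and $D=2^{1-k}$. Put $\mathcal C_0=\mathcal X$, and $\mathcal C_k=\mathcal X\cap B(z_k,2^{-k})$ for $k\ge1$.
   - On $\mathcal C_k$, with the losses $\frac12(F+\psi_k)$, run Algorithm 2 if $D\ge1/\zeta$ and Algorithm 1 otherwise.
   - Call the output $z_{k+1}$ and append it to $A$.
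4. Estimate $f(z_K)-f(x)$ for each pass by sampling (3). Return the point with the smallest estimate.

Taking $\delta=\varepsilon/(\sigma r)$ in Theorems 4.2 and 4.3 gives bounds in expectation, and hence the minimax rate.

**Corollary 4.1.** *Fix $n$ and $p\in(1,\infty]$. Under the assumptions of Theorem 4.1,*
$$\mathcal R_T=\tilde\Theta\Big(\sigma r\min\big\{1,\ T^{-1/2}+(\zeta/T)^{1-1/p}\big\}\Big).$$

Suppose $\|g\|$ is $\sigma$-sub-Weibull($\theta$), that is, $\mathbb E\exp((\|g\|/\sigma)^{1/\theta})\le2$. Its $L^p$ norm is then $O_\theta(\sigma p^\theta)$. Theorem 4.3 with $p=2+\log(\sigma r/\varepsilon)$ gives $\tilde O\big((\sigma r/\varepsilon)^2+\zeta\sigma r/\varepsilon\big)$ queries in fixed dimension.

As $T\to\infty$, a different algorithm removes the dimension and the logarithms as well.

**Theorem 4.4.** *Under Assumption 3.1, for every $p>2$,*
$$\limsup_{T\to\infty}\sqrt T\,\mathcal R_T\le\sigma r.$$

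This is the classical Euclidean bound, including its constant. In contrast, at $p=2$ Theorem 4.1 gives $\liminf\sqrt T\,\mathcal R_T\ge c_n\sigma r\sqrt{\zeta/\log\zeta}$.

**Remark 4.1.** Convexity of the individual losses is essential. If only $f$ is convex, even Gaussian noise forces the rate $\sqrt{\zeta/T}$ (Appendix B). So no argument that uses only unbiasedness and tail bounds can prove Theorem 4.4, or Theorem 4.3 for $p>2$.

### 4.3 Weakly convex losses

Now let the domain be all of $M$, and replace the inequality in Assumption 3.2 by
$$F(y,\xi)\ge F(x,\xi)+\langle g(x,\xi),\mathrm{Log}_xy\rangle-\tfrac\rho2d(x,y)^2. \tag{4}$$
Let $P(x)$ minimize $f+\rho\,d(\cdot,x)^2$. The Moreau stationarity measure is $\Theta(x)=2\rho\,d(x,P(x))$.

**Theorem 4.5.** *Suppose Assumption 3.1 holds, (4) and Assumption 3.3 hold on $M$, and $f(x_0)-\inf f\le\Delta_0$. Let $\varepsilon\le\sigma/100$ and $10\varepsilon^2\le\rho\Delta_0$.*

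*(a) A point with $\Theta\le\varepsilon$ can be found with probability at least $1-\delta$ using*
$$\tilde O\left(\frac{\rho\Delta_0}{\varepsilon^2}\Big(\frac\sigma\varepsilon\Big)^{\max\{2,q\}}+\frac{\sqrt\kappa\,\Delta_0}\varepsilon\Big(\frac\sigma\varepsilon\Big)^q\right)$$
*queries if $p\le2$, and at most $n^3$ times as many if $p>2$.*

*(b) Suppose also that Assumption 3.4 holds and $Z=\sqrt\kappa\,\Delta_0/\varepsilon\ge30$. Every algorithm with success probability above $1/2$ needs at least $c_n(Z/\log Z)(\sigma/(100\varepsilon))^q$ queries.*

For $p\le2$, the curvature term dominates once $\sqrt\kappa\,\varepsilon\ge\rho$. For fixed $\kappa$ and $\rho>0$, it is of lower order as $\varepsilon\to0$. This is why it is invisible in rates that treat the manifold as a constant.

## 5 Conclusion

On Hadamard manifolds, curvature multiplies the part of the complexity that comes from rare large samples and leaves the central-limit part unchanged. It therefore affects the leading term exactly when $p\le2$. Two questions remain open: the optimal dependence on $n$ in Theorem 4.3, and whether its rate can be attained in polynomial time.

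## References

- Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.
- Anonymous. Riemannian stochastic weakly convex optimization under heavy-tailed noises. Manuscript, n.d.
- M. Bačák. Computing medians and means in Hadamard spaces. *SIAM J. Optim.*, 2014.
- S. Bonnabel. Stochastic gradient descent on Riemannian manifolds. *IEEE Trans. Automat. Control*, 2013.
- D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, 2007.
- L. Chen, H. Luo, C.-Y. Wei. Impossible tuning made possible. *COLT*, 2021.
- C. Criscitiello, N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. *COLT*, 2022.
- C. Criscitiello, N. Boumal. Curvature and complexity: better lower bounds for geodesically convex optimization. *COLT*, 2023.
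- C. Criscitiello, J. Kim. Horospherically convex optimization on Hadamard manifolds, part I. Preprint, 2025.
- D. Davis, B. Grimmer. Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. *SIAM J. Optim.*, 2019.
- I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.
- L. Hamilton, A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. *NeurIPS*, 2021.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- Z. Liu, Z. Zhou. Stochastic nonsmooth convex optimization with heavy-tailed noises. Preprint, 2023.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- C. Roux, D. Martínez-Rubio, S. Pokutta. Implicit Riemannian optimism with applications to min-max problems. *ICML*, 2025.
- A. Rusciano. A Riemannian corollary of Helly's theorem. Preprint, 2018.
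- J. Steinhardt, P. Liang. Adaptivity and optimism: an improved exponentiated gradient algorithm. *ICML*, 2014.
- A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: automated research in optimization. arXiv:2611.13872, 2026.
- H. Zhang, S. Sra. First-order methods for geodesically convex optimization. *COLT*, 2016.
- H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. arXiv:2610.00260, 2026.
- T. Zhu, Y. Xu, X. Ji. Stochastic weakly convex optimization under heavy-tailed noises. Preprint, 2025.

## A Concentration and regret inequalities

**Lemma A.1.** *Let $v=\max\{1,s^{2-q}\}$. Then $\mathbb E\|g-\hat g\|\le s$, $\mathbb E\|\hat g\|^2\le v$ and $s\tau\le v$. If $X_t$ is adapted and $|X_t|\le c\|\hat g_t\|$, then with probability at least $1-\delta$,*
$$\sum_{t\le T}(X_t-\mathbb E_tX_t)\le csT+cv\log(1/\delta)/s.$$

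*Proof.* For $p=\infty$ we have $\hat g=g$. Otherwise $\mathbb E\|g-\hat g\|\le\tau^{1-p}=s$. The second moment of $\hat g$ is at most $1$ if $p\ge2$, and at most $\tau^{2-p}=s^{2-q}$ if $p\le2$. Also $s\tau=s^{2-q}$.

Put $\theta=s/(cv)$, so that $|\theta X_t|\le1$. Since $e^a\le1+a+a^2$ for $|a|\le1$, we get $\mathbb E_te^{\theta X_t}\le\exp(\theta\mathbb E_tX_t+\theta^2c^2v)$. Apply Markov's inequality to the resulting supermartingale. ∎

**Lemma A.2** (Prod). *Start with unit weights on a finite set $S$. At step $t$, multiply the weight of $u$ by $1-\eta e_t(u)$, where $|\eta e_t|\le1/2$. Let $\mu_t$ be the normalized weights before step $t$. For each $u\in S$,*
$$\sum_t\int e_t\,d\mu_t\le\sum_te_t(u)+\eta\sum_te_t(u)^2+\frac{\log|S|}\eta.$$

*Proof.* The logarithm of the final total weight is at most $\log|S|-\eta\sum_t\int e_t\,d\mu_t$. It is at least $\sum_t\log(1-\eta e_t(u))$. Now use $\log(1-a)\ge-a-a^2$ for $|a|\le1/2$. ∎

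## B Proof of Theorem 4.1

After rescaling, $\sqrt\kappa=\zeta-1\ge6$.

**The term $T^{-1/2}$.** Take antipodal points $y_+,y_-$ of $\mathcal X$, and let $F(\cdot,\xi)=d(\cdot,y_\xi)$. Consider the two laws $\mathbb P(\xi=+)=(1\pm a)/2$ with $a=1/(4\sqrt T)$. Each objective has minimum at most $1-a$, and their sum is at least $2$ everywhere. By Pinsker's inequality, the two laws of $T$ samples are within total variation $1/2$. Hence $\mathcal R_T\ge a/2$.

**A packing.** Place $N=\lceil e^{\sqrt\kappa/2}\rceil$ equally spaced points on the circle of radius 1 about $x_0$ in the hyperbolic plane. Call this set $Y$. The distance $a$ between neighbors satisfies
$$\sinh(\sqrt\kappa\,a/2)=\sinh(\sqrt\kappa)\sin(\pi/N)\ge e^{-\sqrt\kappa/2}\sinh\sqrt\kappa\ge\sinh(\sqrt\kappa/2).$$
So $Y$ is 1-separated, and $\log|Y|\ge\max\{3,\zeta/3\}$.

**Random convex functions.** Put $h=1/\zeta$ and $\chi(a)=(4-a)_+^3$. Let $Q$ be a maximal $h/(4n)$-separated subset of $B(x_0,5)$. Take independent variables $c_0$ and $(c_z)_{z\in Q}$, uniform on $[-1,1]$, and set
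$$V(x)=\frac{c_0}2+\frac1{L\zeta^2}\sum_{z\in Q}c_z\,\chi\big(d(x,z)^2/h^2\big).$$
By (G4), at most $C_n$ summands are nonzero at any point. By (G1), each is $C^2$, with gradient $O(\zeta)$ and Hessian $O(\zeta^2)$. We can therefore choose $L$, depending only on $n$, so that $V$, its gradient and its Hessian are bounded by 1.

For $y\in Y$, the function $\phi_y=\frac12d(\cdot,y)^2+V$ is then convex. Let $\Psi=10\,d(\cdot,x_0)-21$. Define $\Phi_y=\max\{\phi_y,\Psi\}$ on $B(x_0,4)$ and $\Phi_y=\Psi$ elsewhere.

On the boundary of that ball, $\phi_y\le13.5<\Psi$. So $\Phi_y$ is convex and 10-Lipschitz on $M$. On $B(x_0,2)$ we have $\Psi\le-1\le\phi_y$, so $\Phi_y=\phi_y$ there.

For $\alpha\in(0,1]$ and an independent Bernoulli($\alpha$) variable $J$, take
$$F=\tfrac1{10}\alpha^{-1/p}J\,\Phi_y.$$
As subgradient use the gradient of the active piece, choosing $\phi_y$ in a tie. Assumptions 3.2 and 3.3 hold on all of $M$, and
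$$f=\tfrac1{20}\alpha^{1/q}d(\cdot,y)^2\quad\text{on }B(x_0,2). \tag{5}$$

**Information per query.** A query outside $B(x_0,4)$ reveals nothing about $y$. For a query $x$ inside, we may reveal $J$ and, when $J=1$, the pair $(\phi_y(x),\mathrm{grad}\,\phi_y(x))$. These determine the oracle's answer. The pair lies in a box of volume $15\cdot12^n$ that does not depend on $y$.

Let $e_1,\dots,e_n$ be an orthonormal basis of $T_xM$. Choose $z_i\in Q$ within $h/(4n)$ of $\mathrm{Exp}_x(he_i)$, and put $v_i=h^{-1}\mathrm{Log}_xz_i$. By (G1), $\|v_i-e_i\|\le1/(4n)$. The matrix with columns $v_i$ thus has singular values at least $3/4$, and $|\chi'(\|v_i\|^2)|\ge1$.

The coefficient of $c_{z_i}$ in $\mathrm{grad}\,V(x)$ is $-2\chi'(\|v_i\|^2)v_i/(L\zeta)$. Condition on all variables except $c_0,c_{z_1},\dots,c_{z_n}$. The pair is then an affine image of a uniform vector, with Jacobian at least $\frac12(L\zeta)^{-n}$. Its density is therefore at most $(L\zeta)^n$.

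Consequently its relative entropy from the uniform law on the box is at most $C_n\log\zeta$. For $y$ uniform on $Y$, the chain rule bounds the mutual information between $y$ and the transcript by $C_nT\alpha\log\zeta$. Fano's inequality gives
$$T\alpha\le c_n\zeta/\log\zeta\quad\Longrightarrow\quad\mathbb P\big(d(\hat x,y)\ge1/2\big)\ge1/2. \tag{6}$$
Take $\alpha=\min\{1,c_n\zeta/(T\log\zeta)\}$. By (5), $\mathcal R_T\ge\alpha^{1/q}/160$. Together with the first bound, this proves the theorem. ∎

For Remark 4.1, take $f=\frac a2d(\cdot,y)^2$ and add standard Gaussian noise to its gradient. A query in $\mathcal X$ carries at most $2a^2$ nats. Fano's inequality, with $a$ a small multiple of $\min\{1,\sqrt{\zeta/T}\}$, gives an error of order $a$.

## C Proof of Theorem 4.2

The theorem is the case $D=2$, $s=\varepsilon/10$ of the following lemma.

**Lemma C.1.** *Let $p\in(1,\infty]$ and $T\ge(\zeta_D+\log(1/\delta))s^{-\max\{2,q\}}$. With probability at least $1-\delta$, Algorithm 1 returns $\hat x$ with $f(\hat x)\le\min_{\mathcal C}f+5sD$.*

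*Proof.* Let $y$ minimize $f$ on $\mathcal C$. Summing (G3) gives
$$0\le\sum_tX_t+\frac{D^2}{2\eta},\qquad X_t=\hat\ell_t(y)+\frac{sD}{2v}\|\hat g_t\|^2.$$
By Lemma A.1, $|X_t|\le\frac32D\|\hat g_t\|$ and $\mathbb E_tX_t\le f(y)-f(x_t)+\frac32sD$. Its tail bound then gives
$$\frac1T\sum_tf(x_t)-f(y)\le3sD+\frac{Dv\,(3\log(1/\delta)+\zeta_D)}{2sT}\le5sD.$$
Conclude by Jensen's inequality. ∎

## D Proof of Theorem 4.3

Throughout this appendix $p\ge2$, so $v=1$ and $s\tau\le1$.

### D.1 Few anchors predict the noise

**Lemma D.1.** *Let $y_1,\dots,y_{m_0}\in\mathcal X$ satisfy $f(y_i)\le f^*+2\Delta$. Then for some $i\ge2$,*
$$\mathrm{res}_{(y_1,\dots,y_{i-1})}(y_i)\le(2m_0+1)\Delta.$$

*Proof.* Let $z$ be the barycenter of the points, and put $v_i=\mathrm{Log}_zy_i$. Since $\sum_iv_i=0$,
$$\sum_i\bar b_z(y_i)=\sum_i(f(y_i)-f(z))\le2m_0\Delta.$$

The subset sums of the $v_i$ lie in a Euclidean ball of radius $2m_0$. That ball contains at most $(1+4m_0/\Delta)^n$ points at mutual distances above $\Delta$. By the choice of $m_0$, two distinct subsets of equal size have sums within $\Delta$ of each other.

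The difference of their indicators is a nonzero vector $c\in\{-1,0,1\}^{m_0}$ with $\sum_jc_j=0$ and $\|\sum_jc_jv_j\|\le\Delta$. By (2),
$$\sum_jc_jF(y_j)=\Big\langle g(z),\sum_jc_jv_j\Big\rangle+\sum_jc_jb_z(y_j).$$
Since $b_z\ge0$, the $L^1$ norm of this sum is at most $(2m_0+1)\Delta$. Let $i$ be the last index with $c_i\ne0$, and take $\beta_j=-c_j/c_i$ for $j<i$. ∎

### D.2 Analysis of Algorithm 2

**Lemma D.2.** *Suppose every anchor satisfies $f(a_j)\le f^*+\Delta$, and*
$$T\ge\frac{5(m+\log(1/\delta))}{s^2}+\frac{16m\Delta\log|S|}{Ds^{q+1}}. \tag{7}$$
*With probability at least $1-\delta$, the output satisfies $f(\hat x)\le f(y)+12sD$ for all $y\in\mathcal C$ with $\mathrm{res}_A(y)\le m\Delta$.*

*Proof.* The admissible points $y$ form a compact set, so it suffices to treat one that minimizes $f$. Choose $u\in S$ within $sD$ of $y$, and let $\beta$ attain $\mathrm{res}_A(u)$. Then
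$$f(u)\le f(y)+sD,\qquad \mathrm{res}_A(u)\le m\Delta+sD.$$
Note that $\omega\le D/4\le1/2$.

*Step 1: the updates are well defined.* The barycenter equation reads
$$\int\mathrm{Log}_{x_t}u'\,d\mu_t(u')+\frac\omega m\sum_j\mathrm{Log}_{x_t}a_j=0. \tag{8}$$
By (G2), $x_t$ is within $2\omega\le D/2$ of $\mathrm{bar}(\mu_t)\in\mathcal C$. Hence $|\hat\ell_t|\le2D\|\hat g_t\|\le2D\tau$ on $S$. Both updates satisfy the condition of Lemma A.2, because $4D\tau\eta=\omega/m\le1/2$ and $2D\tau\eta'\le1/2$.

*Step 2: a pathwise inequality.* Put $e_t=\hat\ell_t(u)-h_{t,\beta}$. Apply Lemma A.2 to $W_\beta$ with comparator $u$, and to $U$ with comparator $\beta$. In the first application the hint $h_{t,\beta}$ cancels from the linear terms. Adding the two bounds gives
$$\sum_t\int\hat\ell_t\,d\mu_t\le\sum_t\Big(\hat\ell_t(u)+\eta e_t^2+4\eta'D^2\|\hat g_t\|^2\Big)+\frac{\log|S|}\eta+\frac{m\log3}{\eta'}.$$
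Use (8) on the left and $\eta e_t^2\le\frac\omega m|e_t|$ on the right. Since $1/\eta=16m\Delta s^{-q}$, we obtain
$$0\le\sum_tX_t+\frac{16m\Delta\log|S|}{s^q}+\frac{5mD}s, \tag{9}$$
where
$$X_t=\hat\ell_t(u)+\frac\omega m\sum_j\hat\ell_t(a_j)+\frac\omega m|e_t|+sD\|\hat g_t\|^2.$$

*Step 3: convexity pays for the prediction error.* Write $\ell$ and $b$ for the quantities in (2) at $x_t$. Neither truncation nor projection of the hint increases the prediction error. Since $\sum_j\beta_j=1$,
$$|e_t|\le\Big|\ell(u)-\sum_j\beta_j\ell(a_j)\Big|\le\Big|F(u)-\sum_j\beta_jF(a_j)\Big|+b(u)+\sum_jb(a_j).$$
On the other hand,
$$\mathbb E_t\ell(u)=f(u)-f(x_t)-\bar b(u),\qquad\mathbb E_t\ell(a_j)\le\Delta-\bar b(a_j).$$

In the resulting bound on $\mathbb E_tX_t$, the terms $\bar b(a_j)$ cancel, and $\bar b(u)$ has coefficient $\omega/m-1<0$. Truncation changes the mean of the linear terms by at most $(2D+2\omega)s$. Therefore
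$$
\begin{aligned}
\mathbb E_tX_t&\le f(u)-f(x_t)+\omega\Delta+\tfrac\omega m\mathrm{res}_A(u)+sD+(2D+2\omega)s\\
&\le f(y)-f(x_t)+6sD.
\end{aligned}
$$

*Step 4: concentration.* We also have $|e_t|\le2(m+1)\|\hat g_t\|$. Thus $|X_t|\le(3D+6\omega)\|\hat g_t\|\le5D\|\hat g_t\|$. By Lemma A.1 and (9), with probability at least $1-\delta$,
$$\frac1T\sum_tf(x_t)-f(y)\le11sD+\frac1T\left(\frac{5D(m+\log(1/\delta))}s+\frac{16m\Delta\log|S|}{s^q}\right).$$
By (7), this is at most $12sD$. Conclude by Jensen's inequality. ∎

### D.3 Analysis of Algorithm 3

**Lemma D.3.** *With $\tilde O(n^2\Delta^{-2}+n^3\zeta\Delta^{-q})$ queries, Algorithm 3 returns a point of gap at most $\Delta/2$ with probability at least $1-\delta$.*

*Proof.* Give each call failure probability $\delta/(2m)$, and choose its length by Lemma C.1 or Lemma D.2. Put $f_k=f+\psi_k$. The function $\psi_k$ is convex and 1-Lipschitz, and $0\le\psi_k\le\Delta/8$ on $\mathcal X$. So the losses $\frac12(F+\psi_k)$ satisfy Assumptions 3.2 and 3.3. Below, $\mathrm{res}$ refers to the original losses.

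*Step 1: the guarantee of each call.* We show by induction that, unless a call fails, every anchor has gap at most $9\Delta/8$, and
$$f_k(z_{k+1})\le f_k(y)+\lambda2^{-k-1}\quad\text{for all }y\in\mathcal C_k\text{ with }\mathrm{res}_A(y)\le(2m_0+2)\Delta. \tag{10}$$
Here $A$ is the list at the time of the call.

For the modified losses, the current anchors have gap at most $\frac12(9/8+1/8)\Delta\le\Delta$. A point $y$ as in (10) has modified residual at most
$$\tfrac12\big(2m_0+2+(m+1)/8\big)\Delta\le m\Delta,$$
because $m\ge4m_0+1$. So Lemma C.1 or Lemma D.2 applies, conditionally on the past. The error for $f_k$ is at most $24sD=\lambda2^{-k-1}$, which is (10).

The point $z_k$ is an anchor, so (10) applies with $y=z_k$. Since $f_{k+1}(z_{k+1})=f_k(z_{k+1})$, summing over the pass gives $f(z_{k+1})\le f(x)+\lambda\le f^*+9\Delta/8$. This completes the induction.

*Step 2: some pass has small residuals.* We claim that in some pass, with $A_0$ the list at its start,
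$$\mathrm{res}_{A_0}(z_k)\le(2m_0+1)\Delta\quad\text{for all }k. \tag{11}$$
Otherwise, choose from each pass $i$ a point $y_i$ that violates (11). The points $y_1,\dots,y_{i-1}$ belong to the list at the start of pass $i$. This contradicts Lemma D.1.

*Step 3: such a pass succeeds.* Let
$$\mathcal K=\{y\in\mathcal X:\mathrm{res}_{A_0}(y)\le(2m_0+2)\Delta\}.$$
This compact set contains every $z_k$ of the pass, and (10) holds on $\mathcal K\cap\mathcal C_k$. Let $u_k$ minimize $f_k$ on $\mathcal K$. We prove by induction that $u_k\in\mathcal C_k$, which is clear for $k=0$.

If $u_k\in\mathcal C_k$, then
$$
\begin{aligned}
f_k(u_{k+1})+\lambda d(u_{k+1},z_{k+1})&=f_{k+1}(u_{k+1})\le f_{k+1}(z_{k+1})=f_k(z_{k+1})\\
&\le f_k(u_k)+\lambda2^{-k-1}\le f_k(u_{k+1})+\lambda2^{-k-1}.
\end{aligned}
$$
Hence $u_{k+1}\in\mathcal C_{k+1}$.

In particular, $d(u_K,z_K)\le\Delta/16$. By (11) and the Lipschitz property of the residual, $\mathcal K$ contains a neighborhood of $u_K$ in $\mathcal X$. So $u_K$ is a local minimizer of the convex function $f_K$ on $\mathcal X$, and therefore a global one. It follows that $f(u_K)\le f^*+\Delta/8$ and $f(z_K)\le f^*+\Delta/4$.

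*Step 4: selection and cost.* To estimate $f(z_K)-f(x)$, average $\langle\hat g(\gamma_u),\dot\gamma_u\rangle$ over uniform $u\in[0,1]$. By (3) and Lemma A.1, $O(\Delta^{-2}\log(m_0/\delta))$ queries per pass make all the estimates accurate to $\Delta/8$, with probability at least $1-\delta/2$. The selected point then has gap at most $\Delta/2$.

There are fewer than $m=\tilde O(n)$ calls, each with $s=\Delta/(1536K)$. In a call to Algorithm 1 we have $\zeta_D\le2$, so it costs $\tilde O(\Delta^{-2})$. In a call to Algorithm 2 we have $D\ge1/\zeta$, so (G4) gives $\log|S|/D\le n\zeta(2+\log(4/s))$. By (7), that call costs $\tilde O(n\Delta^{-2}+n^2\zeta\Delta^{-q})$. ∎

To prove Theorem 4.3, start at $x_0$, whose gap is at most 1 by (3). Apply Lemma D.3 with $\Delta=1,\frac12,\frac14,\dots$ until the gap is at most $\varepsilon$, dividing $\delta$ among the rounds. Summing the costs gives the stated bound. ∎

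## E Proof of Theorem 4.4

We may assume $2<p\le3$, so that $q<2$. Constants in $O(\cdot)$ may depend on $n$, $\zeta$ and $p$. Put $\Delta=(\log T)^{-3/(2-q)}$ and $\eta=(\log T)^2/\sqrt T$, with $T$ large.

**Preparation.** This phase computes polylogarithmically many empirical means, each from $\lceil T^{2/3}\rceil$ queries. It uses $o(T)$ queries in total. By Chebyshev's inequality, all the means are accurate to $\Delta$ except with probability $o(T^{-1/2})$. Gaps are at most 2, so we may condition on accuracy.

First, use (3) to estimate $f-f(x_0)$ on a $\Delta$-net of $\mathcal X$. Nearest-neighbor extension gives an estimate with uniform error $2\Delta$. Take a maximal $1/T$-separated subset of $\mathcal X$. Let $S$ consist of its points whose estimate is within $4\Delta$ of the smallest one. Then $\log|S|=O(\log T)$, every point of $S$ has gap at most $9\Delta$, and some $u^*\in S$ has gap at most $1/T$.

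Second, run $k=\lceil8\zeta/\Delta^2\rceil$ projected subgradient steps from $x_0$. Use empirical mean subgradients $\tilde g_i$, whose norms are at most 2, and the step size $(8\zeta k)^{-1/2}$. By (G3), the iterates $z_1,\dots,z_k$ satisfy $\frac1k\sum_i\langle\tilde g_i,\mathrm{Log}_{z_i}u\rangle\ge-\Delta$ for all $u\in\mathcal X$. Hence $\frac1k\sum_i\mathbb E\ell_{z_i}(u)\ge-3\Delta$.

Define
$$\varphi(u)=k^{-1/2}\big(\mathrm{Log}_{z_i}u-\mathrm{Log}_{z_i}x_0\big)_{i\le k},\qquad w=k^{-1/2}\big(g(z_i,\xi)\big)_{i\le k},\qquad a(u)=\frac1k\sum_ib_{z_i}(u).$$
Then $\|\varphi\|\le1$ on $\mathcal X$ by (G1), and $\mathbb E\|w\|^p\le1$ by Jensen's inequality. By (2),
$$F(u)=c+\langle w,\varphi(u)\rangle+a(u), \tag{12}$$
where $c$ depends only on $\xi$. Moreover $a\ge0$, $\|a(u)\|_{L^p}\le4$ on $\mathcal X$, and $\mathbb Ea(u)\le12\Delta$ on $S$.

**Main phase.** For probability measures on $S$, let
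$$R(\mu)=\frac{\sqrt T}2\Big\|\int\varphi\,d\mu\Big\|^2+\frac1\eta\mathrm{KL}(\mu\,\|\,\text{uniform}).$$
At each remaining step, let $\mu_t$ minimize $R(\mu)+\sum_{i<t}\int\ell_i\,d\mu$. Query $x_t=\mathrm{bar}(\mu_t)$ and set $\ell_t=\ell_{x_t}$. Return the barycenter of these query points.

We have $\int\ell_t\,d\mu_t=0$. The regret bound for following the regularized leader (Lattimore & Szepesvári, 2020, Chapter 28) therefore reads
$$-\sum_t\ell_t(u^*)\le R(\mathbf 1_{u^*})-\min R+\sum_t\sup_\nu\Big[\int\ell_t\,d(\mu_t-\nu)-D_R(\nu,\mu_t)\Big], \tag{13}$$
where $D_R$ is the Bregman divergence of $R$.

Let $w_t,a_t$ be the quantities in (12) for the $t$-th sample. Up to a term independent of $u$,
$$\ell_t(u)=\langle w_t,\varphi(u)\rangle+e_t(u),$$
where
$$e_t(u)=a_t(u)-b_{x_t}(u)=a_t(x_t)+\ell_t(u)-\langle w_t,\varphi(u)-\varphi(x_t)\rangle.$$

Since $\int\bar b_{x_t}\,d\mu_t=\int f\,d\mu_t-f(x_t)\le9\Delta$, the first expression gives $\mathbb E_t\int|e_t|\,d\mu_t\le21\Delta$. The second shows that $Y_t=\max_S|e_t|$ has conditional $L^p$ norm at most 8. Interpolating between $L^1$ and $L^p$ gives
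$$\mathbb E_t\int e_t^2\,d\mu_t=O(\Delta^{2-q}).$$

In the supremum in (13), pair $w_t$ with the quadratic part of $D_R$, and $e_t$ with the entropic part. The supremum is at most
$$\frac{\|w_t\|^2}{2\sqrt T}+\int e_t\,d\mu_t+\frac1\eta\log\int\exp(-\eta e_t)\,d\mu_t.$$
The last two terms sum to at most $\eta\int e_t^2\,d\mu_t$ when $\eta Y_t\le1$, and to at most $2Y_t$ always. Their expectation is thus $O(\eta\Delta^{2-q}+\eta^{p-1})$.

Taking expectations in (13) and using (2),
$$\mathbb E\sum_t\big(f(x_t)-f(u^*)\big)\le\sqrt T+O\Big(\frac{\log T}\eta+T\eta\Delta^{2-q}+T\eta^{p-1}\Big)=(1+o(1))\sqrt T.$$
The last equality uses $p>2$. There are $T-o(T)$ steps, so Jensen's inequality completes the proof. ∎

## F Proof of Theorem 4.5

We use the original units here.

**(a)** Put $r=\varepsilon/(2\rho)$. At the current point $c$, consider the losses $F+\rho\,d(\cdot,c)^2$ on $B(c,r)$. By (4) and (G1), they are $\rho$-strongly convex. Their subgradients have $L^p$ norm at most $\sigma+\varepsilon\le2\sigma$. Let $f_c$ be their mean, and let $y$ minimize $f_c$ on the ball.

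Use Theorem 4.2 or 4.3 to find $c^+\in B(c,r)$ with $f_c(c^+)\le f_c(y)+\rho r^2/32$. Strong convexity gives $d(c^+,y)\le r/4$.

- If $d(c^+,c)<3r/4$, then $y$ is interior to the ball. So $y=P(c)$ and $\Theta(c)\le\varepsilon$. Return $c$.
- Otherwise $d(y,c)\ge r/2$. Strong convexity gives $f(c^+)\le f_c(c^+)\le f(c)-3\rho r^2/32$. Replace $c$ by $c^+$.

Starting from $x_0$, the procedure stops after $O(\rho\Delta_0/\varepsilon^2)$ calls. Each call has relative accuracy $\varepsilon/(128\sigma)$ and curvature factor $1+\sqrt\kappa\,\varepsilon/(2\rho)$. A union bound over the calls gives (a).

**(b)** Use the instances of Appendix B with $r=\Delta_0/(5\varepsilon)$ and $\alpha=(100\varepsilon/\sigma)^q$. Then $r\sqrt\kappa=Z/5\ge6$. The losses are convex on $M$, so they satisfy (4). By (5), $f=(5\varepsilon/r)\,d(\cdot,y)^2$ on $B(y,r)$, and the initial gap is $\Delta_0$. By convexity, $f(z)-f(y)\ge\frac54\varepsilon\,d(z,y)$ whenever $d(z,y)\ge r/4$.

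Suppose $\Theta(x)\le\varepsilon$, and put $z=P(x)$. Every directional derivative of $f$ at $z$ in a unit direction is at least $-\varepsilon$. Thus $f(z)-f(y)\le\varepsilon\,d(z,y)$, which forces $d(z,y)<r/4$. Also $d(x,z)\le\varepsilon/(2\rho)\le r/4$.

Hence $d(x,y)<r/2$. By (6), reaching such a point with probability above $1/2$ requires $T\alpha\ge c_nZ/\log Z$. ∎
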